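# Short recursions of cuts for 0–1 mixed integer programs can require exponential depth

Claude

*Autonomous unpublished manuscript*

Nemhauser and Wolsey proved that any valid inequality for a feasible mixed 0–1 program with $n$ binary variables follows from $2^n-1$ disjunctive cuts arranged in $n$ rounds. We show that this recursion cannot in general be made much shorter without becoming far deeper. We give programs with $O(n)$ variables and constraints, and a valid inequality, for which every shortest derivation by split cuts has $\Omega(2^n)$ rounds. This order is the largest possible. More generally, for each integer $K\ge 20$ we give an example that needs at most $4nK$ cuts. Every derivation for it with fewer than $2^{n-1}$ split cuts has $\Omega(K)$ rounds, and for large $n$ every derivation with at most $2^{n/250}$ split cuts has $\Omega(nK)$ rounds. The results concern derivations without branching, and the proofs depend on the presence of continuous variables.

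*Key words:* Split cuts, disjunctive cuts, length and depth of derivations, superadditive functions, 0–1 mixed integer programs.

## 1. Introduction

This paper starts from the recursive procedure of Nemhauser and Wolsey [11], which derives any valid inequality for a feasible mixed 0–1 program with $2^n-1$ cuts in $n$ rounds. Cornuéjols and Li [4] showed that $n$ rounds of split cuts may be necessary, and Dash [5] that exponentially many split cuts may be necessary. Many inequalities, however, have derivations that are much shorter than the general one. We ask whether such an inequality always has a derivation that is short and also uses about $n$ rounds.

It does not. For a polytope $P(n,K)$ with $O(n)$ variables and constraints, we give an inequality that follows from $4nK$ cuts of the kind used in [11], and we prove the following for $K\ge20$.

- Any derivation whose disjunctions have fewer than $2^n$ terms in total needs at least $(K-3)/2$ rounds. With $2^n$ terms one round suffices (Theorem 5).
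- With a budget of $\tau$ terms, where $(4nK)^2\le\tau<2^n$, the least number of rounds is $\Theta(nK/\log\tau)$ (Theorem 9).
- For a suitable $K<2^n$, every shortest derivation by split cuts has $\Omega(2^n)$ rounds (Theorem 9).
- For large $n$, any derivation with at most $2^{n/250}$ split cuts has $\Omega(nK)$ rounds (Theorem 10). Thus exponentially many cuts save only a constant factor over adding the $4nK$ cuts one at a time.

We also obtain a corresponding result for the superadditive functions constructed in [11].

The closest earlier work is on *supercritical* trade-offs in proof complexity, in which restricting one resource forces another above its unrestricted worst case; see Razborov [12]. Fleming, Pitassi and Robere [8] obtained such a trade-off between the size and depth of cutting plane refutations, with depth exceeding the number of variables but not the size of the formula. De Rezende et al. [6] and Göös et al. [9] obtained depths exceeding the size of the formula. In the size–depth trade-offs of these papers the depth forced is at most quasipolynomial in the size of the input. Here it is exponential in the number of nonzero coefficients, and optimal up to a constant factor. Those papers treat Boolean formulas, for which our method gives no result.

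Several familiar ideas appear in the proofs. The short derivation is bound propagation, whose slow convergence is well known [1]. We bound the number of rounds by exhibiting points that survive them, as Chvátal, Cook and Hartmann [2] do. We choose a vertex of the cube by counting, in the spirit of Haken [10]. The last lower bound uses phases resembling those of marking algorithms for paging [7].

## 2. Derivations and a cycle of sign changes

Let $N=\{1,\dots,n\}$ and $B=\{0,1\}^n$. Let $P\subseteq[0,1]^n\times\mathbb R^p$ be a polytope and $T=P\cap(B\times\mathbb R^p)$. We write an inequality as $hy\le f(x)$ with $f$ affine, or briefly as $(h,f)$. We consider three classes of cuts for $P$, each containing the next.

(A) *$t$-term cuts.* If $(h,f_1),\dots,(h,f_t)$ are valid for $P$ and
$$\min_\sigma f_\sigma(a)\le f(a)\quad\text{for all }a\in B,$$
then $(h,f)$ is valid for $T$. We call the inequalities $(h,f_\sigma)$ the *terms* of the cut. By linear programming duality, this class contains every cut obtained from a disjunction of $t$ polyhedra in $x$-space that cover $B$.

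(B) *Split cuts* [3, 11]. Here $t=2$ and
$$f_1=f+\alpha(\pi x-\pi_0),\qquad f_2=f-\beta(\pi x-\pi_0-1),$$
with $(\pi,\pi_0)\in\mathbb Z^{n+1}$ and $\alpha,\beta\ge0$.

(C) *$\mathscr D$-cuts* [11]. These are the split cuts with $\pi x=x_k$ and $\pi_0=0$.

A *derivation* of an inequality is a sequence $P=P_0\supseteq P_1\supseteq\dots\supseteq P_d$ such that the inequality is valid for $P_d$. Here $P_l$ is obtained by adding a nonempty finite set of cuts for $P_{l-1}$, called *round* $l$. The *depth* is $d$, the *length* is the number of cuts, and the *weight* is the total number of terms. Linear combinations are free, and the size of the coefficients is unrestricted.

Proposition 8 and the proof of Theorem 9 of [11] give the following.

**Proposition 1** [11]. *Let $T\neq\emptyset$ and let $(h,f)$ be valid for $T$. There is an $\omega\ge0$ such that*
$$hy\le f(x)+\omega\sum_{a_j=0}x_j+\omega\sum_{a_j=1}(1-x_j)$$
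*is valid for $P$ for every $a\in B$. Hence $(h,f)$ is a single $2^n$-term cut. It also has a derivation by $\mathscr D$-cuts of length $2^n-1$ and depth $n$.* □

Now let $n\ge2$ and $K\ge6$ be integers. The polytope $P(n,K)$ has variables $x_1,\dots,x_n$ and $y_0,\dots,y_{2n}$. With the convention $x_{n+i}=x_i$, it is given by
$$|y_k-y_{k-1}|\le 6x_k,\qquad |y_k+y_{k-1}|\le6(1-x_k)\qquad(k=1,\dots,2n),\tag{1a}$$
$$|Ky_0-(K-1)y_{2n}|\le1,\tag{1b}$$
$$0\le x_i\le1\quad(i\in N),\qquad |y_k|\le3\quad(k=0,\dots,2n).\tag{1c}$$

If $K=2^r$, the large coefficients can be avoided. Introduce continuous variables $z_0=y_0-y_{2n}$ and $z_j=2z_{j-1}$ for $j=1,\dots,r$, and write (1b) as $|y_{2n}+z_r|\le1$. Eliminating $z$ turns derivations for this formulation into derivations for $P(n,K)$ with the same parameters.

For $a\in B$ define $s(a)\in\mathbb R^{2n+1}$ by $s_k(a)=(-1)^{a_1+\dots+a_k}$, where again $a_{n+i}=a_i$. When $x=a$, (1a) gives $y=y_0s(a)$. Since $s_{2n}(a)=1$, (1b) then reads $|y_0|\le1$. Thus
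$$T=\{(a,\theta s(a)):a\in B,\ |\theta|\le1\},$$
and every inequality $(h,f)$ valid for $T$ satisfies
$$|hs(a)|\le f(a)\quad\text{for all }a\in B.\tag{2}$$
In particular $f\ge0$ on the cube. This applies to all constraints, cuts and terms in a derivation.

From now on, *derivation* means a derivation of $y_0\le2$ from $P(n,K)$.

**Proposition 2.** *For $1\le q\le n$ there is a derivation of depth $K\lceil 2n/q\rceil$ with two cuts in each round, each having at most $2^q$ terms. For $q=1$ it consists of $4nK$ $\mathscr D$-cuts.*

**Proof.** Divide $1,\dots,2n$ into $\lceil2n/q\rceil$ intervals of at most $q$ indices. Let $\{i+1,\dots,j\}$ be one of them and suppose that $|y_i|\le\theta$ is valid. For any $z_{i+1},\dots,z_j\in\{0,1\}$, (1a) gives
$$\pm y_j\le\theta+6\sum_{z_k=0}x_k+6\sum_{z_k=1}(1-x_k).$$
Hence $y_j\le\theta$ and $-y_j\le\theta$ are cuts with at most $2^q$ terms. They are $\mathscr D$-cuts if $q=1$.

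One pass through the intervals leads from $|y_0|\le\theta$ to $|y_{2n}|\le\theta$. Then (1b) gives $|y_0|\le1+(1-1/K)(\theta-1)$. Starting with $\theta=3$, after $K$ passes we have $|y_0|\le1+2/e<2$. □

## 3. A threshold for shallow derivations

Fix $a\in B$. Let $a^i$ be obtained from $a$ by complementing coordinate $i$, and $a^{ij}$ by complementing two distinct coordinates $i$ and $j$. For $i\in N$ define $v^i\in\mathbb R^{2n+1}$ by
$$v^i_k=\begin{cases}(6K-4)\,s_k(a)&\text{if }k<i,\\ (6K-2)\,s_k(a)&\text{if }i\le k<n+i,\\ 6K\,s_k(a)&\text{if }k\ge n+i,\end{cases}$$
and put
$$u_i(h,f)=hv^i-f(a^i).$$

For $\rho\ge0$ we say that $P_l$ *has ratio $\rho$* at $a$ if
$$u_i(h,f)\le\rho f(a)\tag{3}$$
for all $i\in N$ and all $(h,f)$ valid for $P_l$. Equivalently, $P_l$ contains the $n$ points $(\rho a+a^i,\,v^i)/(\rho+1)$. It therefore suffices to check (3) for the constraints defining $P_l$. Since $f(a)\ge0$, (3) remains true when $\rho$ is increased.

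**Proposition 3.** (i) *$P(n,K)$ has ratio $2K$ at every $a\in B$.*

(ii) *For the inequality $y_0\le2$, every $u_i$ equals $6K-6$. Thus this inequality satisfies* (3) *only if $\rho\ge3K-3$.*

(iii) *If $(h,f)$ is valid for $T$, then for every affine $f'$ and all $i,j\in N$,*
$$u_i(h,f)\le u_j(h,f')+(f+f')(a^j).\tag{4}$$

**Proof.** (i) Consider $(x,y)=(2Ka+a^i,\,v^i)/(2K+1)$. It satisfies (1c). It satisfies (1b) because $K(6K-4)-(K-1)6K=2K$.

For each $k$, the two constraints (1a) can be written as
$$|y_k-(-1)^{a_k}y_{k-1}|\le6|x_k-a_k|,\qquad |y_k+(-1)^{a_k}y_{k-1}|\le6(1-|x_k-a_k|).$$
The left side of the first is zero unless $k\in\{i,n+i\}$, in which case the constraint reads $2/(2K+1)\le6/(2K+1)$. In the second, the left side is at most $12K/(2K+1)$ and the right side is at least this number.

(ii) Here $hv^i=6K-4$ and $f$ is the constant 2.

(iii) We must show that $h(v^i-v^j)\le f(a^i)+f(a^j)$. This is clear for $i=j$. For $i<j$, the vectors $s(a)$ and $s(a^{ij})$ differ exactly in the coordinates $k$ with $i\le k<j$ or $n+i\le k<n+j$. Hence
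$$v^i-v^j=s(a)-s(a^{ij}).$$
By (2), and because $f$ is affine,
$$|h(v^i-v^j)|\le f(a)+f(a^{ij})=f(a^i)+f(a^j).$$
This bound is symmetric in $i$ and $j$. □

Now fix a derivation. Call $a$ *regular* if there is no cut $(h,f)$ with a term $(h,f')$ such that $a$ is the unique minimizer of $f+f'$ over $B$. If the weight is $\tau$, at most $\tau$ vertices fail to be regular.

The *active* term of a cut $(h,f)$ at $a$ is its first term $(h,f')$ with $f'(a)\le f(a)$. For this term, $g=f+f'$ satisfies $g(a)\le2f(a)$.

**Proposition 4.** *If $a$ is regular and $P_{l-1}$ has ratio $\rho$ at $a$, then $P_l$ has ratio $\rho+2$ at $a$.*

**Proof.** Let $(h,f)$ be a cut of round $l$, let $(h,f')$ be its active term, and let $g=f+f'$. Since $g$ is affine and $a$ is not its unique minimizer, $g(a^j)\le g(a)$ for some $j$. By (4), for every $i$,
$$u_i(h,f)\le u_j(h,f')+g(a^j)\le\rho f'(a)+g(a)\le(\rho+2)f(a).\qquad\square$$

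**Theorem 5.** *Every derivation of weight less than $2^n$ has depth at least $(K-3)/2$. In particular this holds for every derivation with fewer than $2^{n-1}$ split cuts.*

**Proof.** A regular vertex exists. Propositions 3 and 4 give $2K+2d\ge3K-3$. □

By Proposition 1 there is a derivation of weight $2^n$ and depth one, so the threshold on the weight is exact.

**Example.** Take $n=50$ and $K=10^6$, so that there are 101 continuous variables. The procedure of [11] derives $y_0\le2$ in 50 rounds, and Proposition 2 derives it with $2\cdot10^8$ cuts. Any derivation with fewer than $2^{49}\approx5.6\cdot10^{14}$ split cuts needs at least $499\,999$ rounds.

## 4. The exact order of the depth

Theorem 5 and Proposition 2 with $q=1$ differ by a factor of order $n$. To close this gap we average (3) over half of the indices, and we show that at a typical vertex a cut disturbs only a few of them. Let $m=\lceil n/2\rceil$. For an $m$-subset $I$ of $N$, put $u_I=\sum_{i\in I}u_i$.

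Let $g$ be affine and nonnegative on $B$, and let $R\subseteq N$. List $N\setminus R$ by nonincreasing absolute value of the coefficients of $g$, breaking ties by index. Call $j$ *rising* at $a$ if $g(a^j)>g(a)$, or if $g(a^j)=g(a)$ and $a_j=0$. Otherwise call $j$ *falling*. This depends only on $a_j$, and exactly one value of $a_j$ makes $j$ rising.

Among the first $r$ indices of the list, let $W_r$ be the number that are rising minus twice the number that are falling. Thus $W_0=0$. Let $E(g,R,a)$ consist of the first $r$ indices, where $r$ is the largest number with $W_r\ge0$.

**Proposition 6.** (i) *If the coordinates of $a$ in $R$ are fixed and the others are uniformly random, then $\Pr(W_r\ge0)\le(24/25)^r$.*

(ii) *With $R'=R\cup E(g,R,a)$,*
$$\sum_{j\notin R'}\big(g(a^j)-g(a)\big)^+\le2g(a).\tag{5}$$
*Hence $g\le3g(a)$ on the face of the cube where $x_j=a_j$ for all $j\in R'$.*

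**Proof.** (i) The expectation of $2^{W_r/2}$ is $\big((\sqrt2+\tfrac12)/2\big)^r\le(24/25)^r$. Apply Markov's inequality.

(ii) By the maximality of $r$, every initial segment of the remaining list contains at most twice as many rising as falling indices. The absolute coefficients are nonincreasing along the list. Summation by parts therefore shows that their total over the remaining rising indices is at most twice their total over the remaining falling indices. The latter total is at most $g(a)$, since $g$ is still nonnegative when all these falling coordinates are complemented. □

**Proposition 7.** *Let $(h,f)$ be a cut with active term $(h,f')$ at $a$. Let $E=E(f+f',R,a)$ and $R'=R\cup E$, and suppose that $|R'|\le n-m$.*

(i) *For every $m$-set $I\subseteq N\setminus R$ there is an $m$-set $J\subseteq N\setminus R'$ such that*
$$u_I(h,f)\le u_J(h,f')+(2|E|+6)f(a).$$

(ii) *For every $i\in N$ and every $m$-set $J\subseteq N\setminus R'$,*
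$$u_i(h,f)\le u_J(h,f')/m+(2+4/m)f(a).$$

**Proof.** Let $g=f+f'$. For (i), choose any $m$-set $J\subseteq N\setminus R'$ containing $I\setminus E$. Pair the elements $i\in I\setminus J$ with the elements $j\in J\setminus I$. There are at most $|E|$ pairs, and for each of them (4) gives
$$u_i(h,f)\le u_j(h,f')+[g(a^j)-g(a)]+2f(a).$$
For $j\in I\cap J$ we have
$$u_j(h,f)=u_j(h,f')+g(a^j)-2f(a^j)\le u_j(h,f')+[g(a^j)-g(a)]+2[f(a)-f(a^j)].$$

Add these $m$ inequalities. By (5), the quantities $g(a^j)-g(a)$ sum to at most $4f(a)$. The quantities $f(a)-f(a^j)$ sum to $f(a)$ minus the value of $f$ at a vertex of the cube, and hence to at most $f(a)$. This proves (i).

For (ii), average (4) over $j\in J$ and use (5). □

**Theorem 8.** *A derivation of weight $\tau\le2^{n-1}$ and depth $d$ satisfies*
$$d\log_2(2\tau/d)\ge n(K-3)/1012.$$

**Proof.** Let $a$ be regular. Let $e_l$ be the maximum of $|E(f+f',\emptyset,a)|$ over all cuts $(h,f)$ of round $l$ and all their terms $(h,f')$. Put
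$$\rho_0=2K,\qquad\rho_l=\rho_{l-1}+(4e_l+6)/m.$$
We claim that every inequality valid for $P_l$ satisfies
$$u_I(h,f)\le m\rho_lf(a)\quad\text{and}\quad u_i(h,f)\le(\rho_l+2)f(a)\tag{6}$$
for all $m$-sets $I$ and all $i\in N$.

For $l=0$ this follows from Proposition 3. The conditions (6) are preserved by nonnegative combinations and hold for the inequality $0\le1$. By Farkas' lemma it is therefore enough, for the induction step, to consider a cut of round $l$. Let $(h,f')$ be its active term and $E=E(f+f',\emptyset,a)$.

*Case 1.* $|E|\le n-m$. Both parts of (6) follow from Proposition 7, because $u_J(h,f')\le m\rho_{l-1}f'(a)\le m\rho_{l-1}f(a)$.

*Case 2.* $|E|>n-m$. Then $e_l\ge m$, so $\rho_l\ge\rho_{l-1}+4$. As $P_{l-1}$ has ratio $\rho_{l-1}+2$, Proposition 4 gives $u_i(h,f)\le\rho_lf(a)$ for all $i$. This implies (6).

Applying the first part of (6) to $y_0\le2$ gives $\rho_d\ge3K-3$. Thus at every regular vertex
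$$\sum_{l=1}^d(4e_l+6)\ge n(K-3)/2.\tag{7}$$

Now choose $a$ uniformly among the regular vertices, which make up at least half of $B$. Let $\tau_l$ be the weight of round $l$. By Proposition 6(i),
$$\Pr(e_l\ge k)\le2\tau_l\sum_{r\ge k}(24/25)^r\le50\tau_l\exp(-k/25).$$
The expectation of $e_l$ is therefore at most
$$\int_0^\infty\min\{1,\,50\tau_l\exp(-t/25)\}\,dt=25\ln(50\tau_l)+25\le125\log_2(2\tau_l).$$
Taking expectations in (7) gives $506\sum_l\log_2(2\tau_l)\ge n(K-3)/2$. The result follows from the concavity of the logarithm. □

For $n\ge11$, let $K_n$ be the largest power of two with $16nK_n\le2^n$. Then $K_n\ge8$ and $nK_n>2^{n-5}$. All implied constants below are absolute.

**Theorem 9.** (i) *If $16nK\le2^n$, every derivation consisting of at most $4nK$ two-term cuts has depth $\Omega(nK)$. In particular, for $K=K_n$, every shortest derivation by split cuts, and every shortest derivation by $\mathscr D$-cuts, has depth $\Omega(2^n)$.*

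(ii) *If $(4nK)^2\le\tau<2^n$, the least depth of a derivation of weight at most $\tau$ is $\Theta(nK/\log\tau)$.*

**Proof.** (i) The weight is at most $8nK\le2^{n-1}$. With $\delta=d/(nK)$, Theorem 8 and $K\ge6$ give $\delta\log_2(16/\delta)\ge1/2024$. The left side tends to zero with $\delta$, so $\delta$ is bounded below by a positive constant. By Proposition 2, a shortest derivation of either kind has at most $4nK$ cuts.

(ii) For the upper bound, use Proposition 2 with $q=\lfloor\frac12\log_2\tau\rfloor$. The weight is then at most $4nK\sqrt\tau\le\tau$. The lower bound follows from Theorem 8 if $\tau\le2^{n-1}$, and from Theorem 5 otherwise. □

For any polytope with $T\ne\emptyset$, Proposition 1 shows that a shortest derivation of a valid inequality has length, and hence depth, at most $2^n-1$. So the order $2^n$ in part (i) cannot be increased. Since $K_n$ is a power of two, it is attained by a system with $O(n)$ nonzero coefficients, all of them integers of absolute value at most 6.

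The logarithmic saving in part (ii) comes from cuts with many terms. We now show that two-term cuts do not provide it, even when there are exponentially many of them.

**Theorem 10.** *There are constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $K\ge20$, every derivation consisting of at most $2^{n/250}$ two-term cuts has depth at least $cnK$.*

**Proof.** Divide the rounds into consecutive *phases* of $w=\lfloor n/1000\rfloor$ rounds, the last possibly shorter. The *position* of a cut is the number of its round within its phase. We will find a vertex at which each phase raises the ratio by at most 16.

For every term $(h,f')$ of every cut, use Farkas' lemma to fix a representation
$$(h,f')=\sum_k\mu_k\Gamma_k,\qquad\mu_k\ge0.\tag{8}$$
Here each $\Gamma_k=(h_k,f_k)$ is a constraint of $P(n,K)$, a cut of an earlier round, or the inequality $0\le1$.

For a cut $\Gamma=(h,f)$, a set $R$ with $|R|\le n-m$, and $a\in B$, we define $\varphi(\Gamma,R,a)\ge0$ by induction on the position of $\Gamma$. It will measure how much of the derivation of $\Gamma$ is out of reach of repeated use of Proposition 7. Let $(h,f')$ be the active term at $a$, and let $R'=R\cup E(f+f',R,a)$. Put
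$$\varphi(\Gamma,R,a)=\begin{cases}0&\text{if }f(a)=0,\\ 1&\text{if }f(a)>0,\ |R'|>n-m,\\ \displaystyle{\sum_k}'\ \frac{\mu_kf_k(a)}{f(a)}\,\varphi(\Gamma_k,R',a)&\text{otherwise.}\end{cases}$$
The primed sum runs over those $\Gamma_k$ in (8) that are cuts of the same phase as $\Gamma$.

*Claim 1.* Let $\Gamma$ have position $\nu$, and let $C\subseteq B$ be obtained by fixing the coordinates in $R$. Then the average of $\varphi(\Gamma,R,\cdot)$ over $C$ is at most
$$1176^{\nu}\,(50/49)^{|R|-(n-m)}.$$

To prove this, fix one of the two terms $(h,f')$ and a number $r$. Let $Y$ be the set of $a\in C$ at which $f(a)>0$, this term is active, and $|E(f+f',R,a)|=r$. The set $R'$ is the same for all $a\in Y$. Partition $C$ into sets $C'$ by fixing the coordinates in $R'$. By Proposition 6(i), the sets $C'$ that meet $Y$ make up a fraction at most $(24/25)^r$ of $C$.

We show that on each such $C'$ the average of $1_Y\,\varphi(\Gamma,R,\cdot)$ is at most
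$$12\cdot1176^{\nu-1}(50/49)^{|R|+r-(n-m)}.\tag{9}$$
If $|R'|>n-m$, then $\varphi=1$ on $Y$ and (9) exceeds 1.

Otherwise let $\xi$ be the barycentre of $C'$, and let $a\in Y\cap C'$. Since $f_k$ is nonnegative at the vertex $2\xi-a$, we have $f_k(a)\le2f_k(\xi)$. By Proposition 6(ii),
$$f'(\xi)\le(f+f')(\xi)\le3(f+f')(a)\le6f(a).$$
If $f'(\xi)=0$, then every $\mu_kf_k(a)$ is zero, and so is $\varphi(\Gamma,R,a)$. If $f'(\xi)>0$, then
$$\varphi(\Gamma,R,a)\le12\,{\sum_k}'\ \frac{\mu_kf_k(\xi)}{f'(\xi)}\,\varphi(\Gamma_k,R',a).$$
The fractions on the right do not depend on $a$, and they sum to at most 1. The induction hypothesis, applied to $R'$ and $C'$, now gives (9). For $\nu=1$ the sum is empty.

Summing over the two terms and over $r$ proves the claim, since
$$2\cdot12\sum_{r\ge0}\Big(\frac{24}{25}\cdot\frac{50}{49}\Big)^r=1176.$$

Taking $R=\emptyset$, the average of $\varphi(\Gamma,\emptyset,\cdot)$ over $B$ is at most
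$$1176^w(49/50)^{\lfloor n/2\rfloor}\le2\exp(-0.003n).$$
There are at most $2^{n/250}\le\exp(0.0028n)$ cuts, and at most twice as many vertices that are not regular. By Markov's inequality, for large $n$ there is a regular vertex $a$ with
$$\varphi(\Gamma,\emptyset,a)<1/w\quad\text{for every cut }\Gamma.\tag{10}$$
Fix this vertex. Consider a phase, and suppose that the polytope at its start has ratio $\rho$ at $a$.

*Claim 2.* If $\Gamma=(h,f)$ is a cut of this phase with position $\nu$, if $|R|\le n-m$, and if $I\subseteq N\setminus R$ is an $m$-set, then
$$u_I(\Gamma)\le\big[m\rho+6\nu+2(n-m-|R|)+2mw\,\varphi(\Gamma,R,a)\big]f(a).$$

Proposition 4 gives $u_I(\Gamma)\le m(\rho+2w)f(a)$, which settles the first two cases in the definition of $\varphi$. In the third case, Proposition 7(i) and (8) give an $m$-set $J\subseteq N\setminus R'$ with
$$u_I(\Gamma)\le\sum_k\mu_ku_J(\Gamma_k)+\big(2|R'|-2|R|+6\big)f(a).$$
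To the cuts $\Gamma_k$ of this phase we apply induction on the position. All other $\Gamma_k$ satisfy $u_J(\Gamma_k)\le m\rho f_k(a)$. Since $\sum_k\mu_kf_k(a)=f'(a)\le f(a)$, we obtain
$$\sum_k\mu_ku_J(\Gamma_k)\le\big[m\rho+6(\nu-1)+2(n-m-|R'|)+2mw\,\varphi(\Gamma,R,a)\big]f(a).$$
The claim follows.

Now take $R=\emptyset$ in Claim 2. By (10), together with $\nu\le m$ and $n-m\le m$, every cut of the phase satisfies
$$u_I(h,f)\le m(\rho+10)f(a)\quad\text{for all }m\text{-sets }I.$$
By (8), all terms of these cuts satisfy the same bound.

Consider a cut of the phase. If $f(a)>0$, then (10) shows that $|E(f+f',\emptyset,a)|\le n-m$ for its active term. Proposition 7(ii) then gives $u_i(h,f)\le(\rho+16)f(a)$ for all $i$. If $f(a)=0$, the same inequality follows from Proposition 4. Hence the polytope at the end of the phase has ratio $\rho+16$.

Proposition 3 now gives $16\lceil d/w\rceil\ge K-3$. Therefore $d\ge w(K-19)/16\ge wK/320$. □

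## 5. Superadditive functions

Replace each $y_k$ by the nonnegative variable $y_k+3$, and write $P(n,K)$ as $Ax+Gy\le b$, $x,y\ge0$, with columns $A_j$ and $G_j$. A nondecreasing superadditive function $F$ for which $\bar F(z)=\lim_{\lambda\downarrow0}F(\lambda z)/\lambda$ is finite yields the valid inequality
$$\sum_jF(A_j)x_j+\sum_j\bar F(G_j)y_j\le F(b).\tag{11}$$

For $0<\gamma<1$, Nemhauser and Wolsey use the function
$$H_\gamma(t_1,t_2)=\lfloor t_2-t_1\rfloor+\frac{t_1+(\delta-\gamma)^+}{1-\gamma},$$
where $\delta$ is the fractional part of $t_2-t_1$. If $F_1$ and $F_2$ have the properties above, then so does $F=H_\gamma(F_1,F_2)$, and $\bar F=\min(\bar F_1,\bar F_2)/(1-\gamma)$ [11, Propositions 4 and 10].

By a *representation* we mean a function $F$ for which (11) equals or dominates the translate of $y_0\le2$, together with a construction of $F$. The construction starts from nonnegative linear functions and uses nonnegative linear combinations and applications of functions $H_\gamma$. Intermediate functions may be reused. The *length* is the number of applications, and the *depth* is their largest nesting depth.

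**Proposition 11.** *A representation yields a derivation by split cuts of the same length and depth.*

**Proof.** Nonnegative combinations of functions correspond to nonnegative combinations of the inequalities (11). It remains to show that the inequality for $F=H_\gamma(F_1,F_2)$ is a split cut once those for $F_1$ and $F_2$ are valid.

Let $h_j=\min(\bar F_1(G_j),\bar F_2(G_j))$. For $(t_1,t_2)=(F_1(A_j),F_2(A_j))$, define
$$(\pi_j,c_j)=\begin{cases}(\lfloor t_2-t_1\rfloor,\ t_1)&\text{if }\delta\le\gamma,\\ (\lceil t_2-t_1\rceil,\ t_2-\lceil t_2-t_1\rceil)&\text{if }\delta>\gamma.\end{cases}$$
Then $c_j\le t_1$, $c_j+\pi_j\le t_2$ and $F(A_j)=\pi_j+c_j/(1-\gamma)$.

For $(t_1,t_2)=(F_1(b),F_2(b))$, let $\pi_0=\lfloor t_2-t_1\rfloor$ and $c_0=t_1+(\delta-\gamma)^+$. Then $c_0\ge t_1$, $c_0+\pi_0+\gamma\ge t_2$ and $F(b)=\pi_0+c_0/(1-\gamma)$.

As $x,y\ge0$, the inequalities
$$cx+hy\le c_0,\qquad(c+\pi)x+hy\le c_0+\pi_0+\gamma$$
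are valid. Divided by $1-\gamma$, they are the two terms of the split cut (11), with $\alpha=1$ and $\beta=\gamma/(1-\gamma)$. This last step is the mixed integer rounding rule of [11]. □

**Theorem 12.** *For $K=K_n$ there is a representation of depth $n$, but every representation of minimum length has depth $\Omega(2^n)$.*

**Proof.** The proof of Theorem 11 of [11] represents a $\mathscr D$-cut with $\alpha=\beta=\omega$ by $\omega H_{1/2}(F_1/(2\omega),F_2/(2\omega))$, where $F_1$ and $F_2$ represent its terms. Applied to Proposition 1, this gives a representation of depth $n$. Applied to Proposition 2 with $q=1$ and $\omega=6$, it gives one of length $4nK$. Now use Proposition 11 and Theorem 9(i). □

## 6. Conclusions

The bound of $n$ rounds in [11] depends on the exponential length of the recursion. On $P(n,K)$, using fewer than half as many split cuts already forces depth $\Omega(K)$, and for $K=K_n$ using as few as possible forces depth $\Omega(2^n)$. Our proofs use the fact that all terms of a cut have the same coefficients on the continuous variables, and that all cuts are globally valid. This leaves two problems: (a) determine the largest length, between $2^{n-1}$ and $2^n-1$, below which derivations by split cuts can be forced to have exponential depth; (b) determine the corresponding trade-off when branching on general split disjunctions and locally valid cuts are allowed.
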